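# Learning Policies for Markov Decision Processes from Data When Only the Expert Is Well Conditioned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study imitation of an $r$-sparse Boltzmann policy with $n$ features, from $m$ independent state-action samples, in an average-reward Markov decision process. Hanawal, Liu, Zhu and Paschalidis proved a regret bound of order $\hat\kappa\sqrt\epsilon$. Here $\epsilon$ is the excess log-loss and $\hat\kappa$ is a condition number of the *learned* policy, which the learner cannot control. We sharpen this to $\sqrt{\min\{\kappa^*,\hat\kappa\}\epsilon}+\hat\kappa\epsilon$, where $\kappa^*$ is the condition number of the expert, and show that the result is minimax optimal for stationary policies in high dimension. Stationary policies can require $\Omega(n)$ samples even when the expert mixes in one step. We then remove $\hat\kappa$ altogether by means of a controller with memory, which needs no rewards, resets, transition model or expert queries. After a transient that does not depend on the number of states, it attains the optimal rate $\sqrt{\kappa^* r\log n/m}$.

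## 1 Introduction

A policy fitted to demonstrations makes occasional mistakes. In a Markov Decision Process (MDP) that is never reset, the cost of a mistake depends on how long the system takes to recover. The expert may recover at once while its imitation stays for a very long time in states that the demonstrations never showed.

This difficulty is visible in the main theorem of Hanawal, Liu, Zhu and Paschalidis [1, Theorem 5.1]. They fit a sparse Boltzmann policy to excess log-loss $\epsilon$, using a number of samples logarithmic in the number of features, and bound its regret by a constant times $R_{\max}(1+\hat\kappa)\sqrt\epsilon$. The condition number $\hat\kappa$ belongs to the chain induced by the estimate. It is random, it cannot be computed from the data, and it can be huge when the expert's chain is perfectly conditioned. We determine how it must enter the regret of a stationary policy, and how a controller can avoid it.

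### 1.1 Related Work

Classical perturbation bounds for stationary distributions are linear in a condition number [2]. Dupuis et al. [3] obtain square-root behavior from path-space relative entropy. They pair a divergence averaged under one chain with the fluctuations of the other, and our bound $\sqrt{\hat\kappa\epsilon}$ is a Hellinger analogue of theirs. In our bound $\sqrt{\kappa^*\epsilon}+\hat\kappa\epsilon$, both factors of the leading term refer to the same chain. Lin, Smith and Zhao [4] prove square-root perturbation bounds for Gibbs samplers under structural assumptions.

For episodic problems, Foster, Block and Misra [5] analyze log-loss imitation through the Hellinger distance between trajectories. Rohatgi et al. [6] treat log-linear and misspecified classes, and Rajaraman et al. [7] give tabular minimax rates. In those models the end of an episode frees the learner from any trap.

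For average reward, Ciosek [8] and Smith et al. [9] obtain guarantees in terms of the expert's mixing time. They assume a deterministic expert and use a reinforcement learning solver or exploratory data. Their demonstration counts are proportional to the number of states.

Our controllers draw on several earlier ideas. Disagreement among models that fit the training data is used to detect distribution shift in [10, 11]. Joshi et al. [12] raise the weights of hypotheses that object to the learner's action. Sun et al. [13] imitate through a two-player game. Evaluating many policies from uniformly random actions goes back to [14], and multiplicative weights to [15].

### 1.2 Contributions

Theorem 5.1 improves the regret bound of [1] under the same hypotheses, and it applies to the same estimator. Theorem 5.2 gives controllers whose regret involves only the expert's condition number, for every horizon and initial state. Theorem 5.3 shows that the rates are optimal in high dimension, and that memory can reduce the number of demonstrations from $\Omega(n)$ to $O(\log n)$. The controllers enumerate sparse parameters, so their running time is exponential in the sparsity.

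Section 2 states the problem, Section 3 gives the algorithms, and Section 4 contains the estimation bounds. The results are stated in Section 5. Section 6 proves the upper bounds and Section 7 the lower bounds.

**Notational conventions.** For a distribution $p$ and a function $f$, write $pf=\sum_y p(y)f(y)$ and $\operatorname{osc}f=\max f-\min f$. The row of a matrix $P$ at $x$ is $P_x$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Put
$$h^2(p,q)=\sum_y\big(\sqrt{p(y)}-\sqrt{q(y)}\big)^2,\qquad \Delta(p,q)=\sum_y\frac{(p(y)-q(y))^2}{p(y)+q(y)}.$$
We use the standard inequalities $h^2\le\Delta\le2h^2$, $\|p-q\|_1^2\le2\Delta$ and $h^2\le\mathrm{KL}$. Also, $h$ is a metric, and $h^2$ is jointly convex and does not increase under a Markov kernel.

## 2 Problem Formulation

The model is that of [1]. The MDP has a finite state set $\mathcal X$, a set of $H\ge2$ actions, unknown transition probabilities, and unknown rewards with $|R(x,a)|\le R_{\max}$. Known features $\phi(x,a)\in[0,1]^n$ define the Boltzmann policies
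$$\mu_\theta(a|x)=\frac{\exp\{\theta'\phi(x,a)\}}{\sum_b\exp\{\theta'\phi(x,b)\}}.$$
Each of them induces an irreducible aperiodic chain with transition matrix $P_\theta$. The target $\mu^*=\mu_{\theta^*}$ has at most $r$ nonzero parameters, each of magnitude at most $K$. Its stationary distribution is $\pi$. The learner receives $m$ independent demonstrations $(x_i,a_i)$ with law $\pi(x)\mu^*(a|x)$.

A *Randomized Stationary Policy* (RSP) is any family of action distributions $\nu(\cdot|x)$, Boltzmann or not. Its error is
$$\mathrm{err}(\nu)=\sum_x\pi(x)\,h^2\big(\mu^*(\cdot|x),\nu(\cdot|x)\big).$$
If its transition matrix $P_\nu$ has a unique stationary distribution $\pi_\nu$, let $\overline R(\nu)$ be its average reward and set
$$\mathrm{Reg}(\nu)=\overline R(\mu^*)-\overline R(\nu).$$

A *controller* chooses each action from the demonstrations, the states visited so far, and its own earlier actions and random choices. It observes nothing else. Its regret over $T$ steps is
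$$\mathrm{Reg}_T=\overline R(\mu^*)-\frac1T\,\mathbb E\sum_{t=0}^{T-1}R(X_t,A_t),$$
where the expectation is conditional on the demonstrations. All steps count, including exploratory ones.

## 3 Estimating the policy

Let $\Theta$ be the set of vectors with at most $r$ nonzero entries, all in $[-K,K]\cap\frac1{rm}\mathbb Z$. Its size is $N\le\binom nr(2Krm+1)^r$. For $\delta\in(0,1)$ put
$$\epsilon_m=\frac{2+4\log(N/\delta)}m\le C\,\frac{r\log\big(n(2+Km)\big)+\log(1/\delta)}m.$$
Let $\hat\theta$ minimize the empirical log-loss $\hat{\mathcal L}(\theta)=-\frac1m\sum_i\log\mu_\theta(a_i|x_i)$ over $\Theta$, and define
$$\mathcal C=\{\theta\in\Theta:\hat{\mathcal L}(\theta)\le\hat{\mathcal L}(\hat\theta)+\epsilon_m/2\}.$$
Our stationary estimate is $\mu_{\hat\theta}$. The controllers keep a distribution on $\mathcal C$, and take as input a bound $\kappa\ge1$ on a condition number of the expert.

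**Algorithm 1.** Fix a block length $k$ and an update rule. Let $L=1/(k\epsilon_m)$, and let $w_1$ be uniform on $\mathcal C$. In epoch $j=1,2,\dots$:

1. Draw a number of blocks from the geometric distribution on $\{0,1,\dots\}$ with mean $L$.
2. In each block, draw $\theta\sim w_j$ and $s$ uniform on $\{1,\dots,k\}$, and follow $\mu_\theta$ for $s$ steps.
3. Call the state reached $Y_j$, and obtain $w_{j+1}$ from the update rule.

**Rule A** ($k=1$). Put $\nu_j=\sum_\theta w_j(\theta)\mu_\theta$ and
$$b_j(\theta,x)=\mathbf 1\Big\{\sum_a\big(\mu_\theta(a|x)-4H\nu_j(a|x)\big)_+>\frac1{6\kappa}\Big\}.$$
Set $w_{j+1}(\theta)\propto w_j(\theta)(1+b_j(\theta,Y_j))$. Thus a candidate's weight is doubled when the controller has been neglecting actions that the candidate would take.

**Rule B** ($k=\lceil c_0\kappa\rceil$, with an absolute constant $c_0$ fixed in Section 6.5). Keep a second distribution $\tilde w_j$ on $\mathcal C$, initially uniform. From $x_0=Y_j$ take $2k$ uniformly random actions, producing a path $x_0,a_0,\dots,x_{2k}$. These steps belong to epoch $j$. With $\Lambda_\theta(s,t)=\prod_{i=s}^{t-1}H\mu_\theta(a_i|x_i)$, define
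$$\hat g_{j,s}(\vartheta)=\sum_\theta w_j(\theta)\Big(\sqrt{\Lambda_\theta(s,s+k)}-\sqrt{\Lambda_\vartheta(s,s+k)}\Big)^2,\qquad 0\le s\le k,$$
$$\hat c_j(\theta)=\frac1k\sum_{s=1}^k\Lambda_\theta(0,s)\sum_\vartheta\tilde w_j(\vartheta)\hat g_{j,s}(\vartheta).$$
Both lie in $[0,H^{2k}]$. Set
$$w_{j+1}\propto w_j\Big(1-\frac{\hat c_j}{2H^{2k}}\Big),\qquad \tilde w_{j+1}\propto\tilde w_j\Big(1+\frac{\hat g_{j,0}}{H^{2k}}\Big).$$
Here $\tilde w_j$ seeks candidates that disagree with the controller, and $w_j$ favors candidates that lead to states where this disagreement is small.

## 4 Log-loss performance

By [1, Lemma 4.1 and Theorem 4.3], the $\ell_1$-constrained estimator of [1] has $\pi$-averaged KL divergence at most $\epsilon$ from the target, with probability $1-\delta$, once
$$m\ge\log n\cdot\mathrm{poly}(r,K,B,H,\log(1/\delta),1/\epsilon).$$
Here $B\ge rK$ is the largest $\ell_1$ radius tried. That estimator therefore has $\mathrm{err}\le\epsilon$.

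For $\mathcal C$ we use the usual likelihood argument [16]. Let $\theta^\circ\in\Theta$ be obtained by rounding $\theta^*$ toward zero. Then $\|\theta^\circ-\theta^*\|_1\le1/m$, so
$$e^{-1/m}\le\mu_{\theta^\circ}(a|x)/\mu^*(a|x)\le e^{1/m}\quad\text{for all }x,a.\tag{1}$$

**Lemma 4.1.** *With probability at least $1-\delta$, we have $\theta^\circ\in\mathcal C$ and $\mathrm{err}(\mu_\theta)\le\epsilon_m$ for all $\theta\in\mathcal C$.*

**Proof.** For each $\theta$,
$$\mathbb E\exp\{\tfrac m2(\hat{\mathcal L}(\theta^*)-\hat{\mathcal L}(\theta))\}=(1-\mathrm{err}(\mu_\theta)/2)^m\le e^{-m\,\mathrm{err}(\mu_\theta)/2}.$$
By Markov's inequality, a union bound and (1), with probability at least $1-\delta$,
$$0\le\mathrm{err}(\mu_\theta)\le\hat{\mathcal L}(\theta)-\hat{\mathcal L}(\theta^\circ)+\epsilon_m/2\quad\text{for all }\theta\in\Theta.$$
Taking $\theta=\hat\theta$ gives the first claim, and the definition of $\mathcal C$ gives the second. ∎

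The next inequality will be used twice. For $s,t\ge0$ let
$$\omega(s,t)=\min_u\{su^2+t(1-u)^2\}.$$
If $s+t>0$, the minimum equals $st/(s+t)$ and is attained at $u=t/(s+t)$.

**Lemma 4.2.** *Let $s,t\ge0$ with $s+t>0$, let $p,q$ be distributions, let $f$ be a function, and put $v=f-t/(s+t)$. Then*
$$s\,q(f^2)+t\,p((1-f)^2)\ge\omega(s,t)+\tfrac12\big(s\,q(v^2)+t\,p(v^2)\big)-2\min\{s,t\}\Delta(p,q).$$

**Proof.** Expanding the squares, the left side equals $\omega+s\,q(v^2)+t\,p(v^2)+2\omega\,(qv-pv)$. Now use $2|qv-pv|\le\frac12(p+q)(v^2)+2\Delta(p,q)$ and $\omega\le\min\{s,t\}$. ∎

Let $D(\theta,\vartheta,x)\in[0,2]$ be the value of $h^2$ between the laws of the path $(x_0=x,a_0,\dots,x_k)$ under $\mu_\theta$ and $\mu_\vartheta$. The following subadditivity is known [17], and we include a short proof.

**Lemma 4.3.** $\pi D(\theta,\theta^*,\cdot)\le16k\,\mathrm{err}(\mu_\theta)$.

**Proof.** Start both policies from $\pi$. Let $s$ and $t$ be the probabilities of a path prefix under $\mu_\theta$ and $\mu^*$. The value of $\Delta$ between the prefix laws is $2-4\sum\omega(s,t)$, summed over prefixes, and it is initially zero.

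For each prefix apply Lemma 4.2 to the laws $q,p$ of the next action and state, with $f=tp/(sq+tp)$. This gives $\sum_y\omega(sq(y),tp(y))\ge\omega(s,t)-2t\Delta(p,q)$. The last state has law $\pi$ under $\mu^*$, so each step increases $\Delta$ by at most $16\,\mathrm{err}(\mu_\theta)$. Finally use $h^2\le\Delta$. ∎

## 5 Bounds on Regret

### 5.1 Main Result

**Definition 1.** The *ergodic coefficient* of a matrix $B$ with equal row sums is $\tau(B)=\frac12\max_{x,y}\|B_x-B_y\|_1$. It is the least constant such that $\operatorname{osc}(Bf)\le\tau(B)\operatorname{osc}f$ for all $f$.

**Definition 2.** The *fundamental matrix* of an RSP $\nu$ is $Z_\nu=(I-P_\nu+\mathbf 1\pi_\nu)^{-1}$, with $\pi_\nu$ viewed as a row vector. Put
$$\kappa(\nu)=\tau(Z_\nu),\qquad\kappa_{\rm erg}(\nu)=\frac1{1-\tau(P_\nu)},\qquad\kappa^*=\kappa(\mu^*).$$

The function $u=Z_\nu f$ satisfies
$$u-P_\nu u=f-\pi_\nu f,\qquad\operatorname{osc}u\le\kappa(\nu)\operatorname{osc}f.\tag{2}$$
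The first relation implies $\kappa(\nu)\le\kappa_{\rm erg}(\nu)$, and also $\kappa(\nu)\ge\frac12$ if $|\mathcal X|\ge2$. Moreover, $\kappa(\nu)$ is at most the maximal absolute row sum of $Z_\nu$, and of the group inverse $Z_\nu-\mathbf 1\pi_\nu$. It is thus the smallest of the four condition numbers allowed in [1].

**Theorem 5.1 (stationary policies).** *Let $\nu$ be an RSP with a unique stationary distribution and $\mathrm{err}(\nu)\le\epsilon$. Put $\hat\kappa=\kappa(\nu)$. Then*
$$|\mathrm{Reg}(\nu)|\le R_{\max}\Big(2\sqrt\epsilon+\min\big\{8\sqrt{\hat\kappa\epsilon},\ 28\sqrt{\kappa^*\epsilon}+36\hat\kappa\epsilon\big\}\Big).$$
*With probability at least $1-\delta$, this applies to the estimator of [1] at the sample size stated there, and likewise to $\mu_{\hat\theta}$ with $\epsilon=\epsilon_m$.*

**Theorem 5.2 (controllers).** *With probability at least $1-\delta$, the following hold for every $T\ge1$ and every initial state.*

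*(a) If $\kappa_{\rm erg}(\mu^*)\le\kappa$, Algorithm 1 with Rule A satisfies*
$$|\mathrm{Reg}_T|\le CR_{\max}\Big(\sqrt{\kappa\epsilon_m}+H\kappa\epsilon_m+\frac mT\Big).$$

*(b) If $\kappa^*\le\kappa$, Algorithm 1 with Rule B satisfies*
$$|\mathrm{Reg}_T|\le CR_{\max}\sqrt{\kappa\epsilon_m+H^{C\kappa}\frac mT}.$$

Part (b) covers every instance of the model. Part (a) uses the larger condition number and has a short transient.

**Theorem 5.3 (lower bounds).** *There are absolute constants $c,c_1>0$ for which the following hold, with $H=2$ in all instances. In (a) and (b), assume $\kappa,r,m\ge2$ and $K\ge\log(m/c_1)$.*

*(a) Let $m\le c_1(n/r)^{3/4}$. For every $T$ and every controller, there are an instance and an initial distribution such that all RSPs have $\kappa_{\rm erg}\le\kappa$ and*
$$\mathbb E\,\mathrm{Reg}_T\ge cR_{\max}\min\Big\{1,\sqrt{\kappa r\log(n/r)/m}\Big\}.$$
*The same bound holds for $\mathbb E\,\mathrm{Reg}(\nu)$ if the learner returns an RSP $\nu$.*

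*(b) Let $m\le c_1n/r$. For every learner returning an RSP $\nu$, there is an instance such that $\kappa_{\rm erg}(\mu^*)=1$, all RSPs have $\kappa_{\rm erg}\le\kappa$, and*
$$\mathbb E\,\mathrm{Reg}(\nu)\ge cR_{\max}\min\{1,\kappa r\log(n/r)/m\}.$$

*(c) Let $d\ge2$, $m\ge1$ and $T\le2^{d-2}$. For every controller, there are an instance with $n=2d$, $r=d$, $K=\log(2d)$, $\kappa^*\le6d$ and an initial state such that $\mathbb E\,\mathrm{Reg}_T\ge R_{\max}/2$.*

**Corollary 5.4.** *Let $2\le r\le m\le c_1(n/r)^{3/4}$, $\log(m/c_1)\le K\le n$ and $2\le\kappa_1\le\kappa_2$. Consider instances with at most $H$ actions, any finite state space, and $\kappa^*\le\kappa_1$.*

*(i) If every RSP is required to have $\kappa(\nu)\le\kappa_2$, the minimax expected regret of learners returning an RSP is, up to absolute constants,*
$$R_{\max}\min\Big\{1,\ \sqrt{\frac{\kappa_1r\log n}m}+\frac{\kappa_2r\log n}m\Big\}.$$

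*(ii) Without that requirement, and for each $T\ge m^2H^{C\kappa_1}$, the minimax expected regret of controllers is, up to absolute constants,*
$$R_{\max}\min\Big\{1,\sqrt{\frac{\kappa_1r\log n}m}\Big\}.$$

**Proof.** In this range $n/r\ge\sqrt n$. With $\delta=1/n$ we have $\epsilon_m\le Cr\log n/m$, and the failure event contributes at most $2R_{\max}/n$. Combine Theorems 5.1–5.3. ∎

Taking $r=2$, $K=\log n$ and $\kappa=m$ in Theorem 5.3(b) shows that stationary policies need $\Omega(n)$ demonstrations to reach a small constant regret. On the same instances, Rule A with input $\kappa=1$ needs $O(\log n)$ demonstrations and $O(\log n)$ steps. Part (c) shows that the transient in Theorem 5.2(b) must be exponential in $\kappa$.

## 6 Proof of the Main Result

### 6.1 Proof of Theorem 5.1

Write $P=P_{\theta^*}$, $Q=P_\nu$ and $\rho=\pi_\nu$. Changing first the action distribution and then the state distribution, as in [1], gives
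$$|\mathrm{Reg}(\nu)|\le R_{\max}(2\sqrt\epsilon+\|\rho-\pi\|_1).\tag{3}$$
Let $f$ be the indicator of $\{\rho>\pi\}$, and put $u=Z_\nu f$, $g=(Q-P)u$ and $G=\pi|g|$. By (2),
$$\operatorname{osc}u\le\hat\kappa,\qquad u-Pu=f-\rho f+g.$$
Integrating the identity against $\pi$ gives $\frac12\|\rho-\pi\|_1=\pi g\le G$.

Define the averaged conditional covariance
$$\Gamma(u,w)=\pi\big(P(uw)-Pu\,Pw\big)=\pi\big(u(w-Pw)\big)+\pi\big((u-Pu)Pw\big).\tag{4}$$
It is positive semidefinite, and adding constants to its arguments does not change it. Put
$$V=\Gamma(u,u)=\pi\big((f-\rho f+g)(u+Pu)\big).\tag{5}$$
We have $g(x)=\sum_y(Q-P)(x,y)\,(u(y)-Pu(x))$, and entrywise
$$Q-P=2\sqrt P(\sqrt Q-\sqrt P)+(\sqrt Q-\sqrt P)^2.$$
Since $\sum_x\pi(x)h^2(P_x,Q_x)\le\epsilon$, the Cauchy–Schwarz inequality gives
$$G\le2\sqrt{\epsilon V}+s,\qquad s:=\hat\kappa\epsilon.\tag{6}$$

*First bound.* Shift $u$ so that $|u|\le\hat\kappa/2$. Then (5) gives $V\le\hat\kappa(1+G)$, and so $G\le2\sqrt{s(1+G)}+s$. If $s\le1/16$, this forces $G\le3/4$ and then $G\le3\sqrt s$. If $s>1/16$, then $\frac12\|\rho-\pi\|_1\le1<4\sqrt s$. In both cases $\|\rho-\pi\|_1\le8\sqrt s$.

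*Second bound.* By the first bound, we may assume $\kappa^*\le\hat\kappa$. Shift $u$ so that $0$ is a median of $u$ under $\pi$. Then $|u|\le\hat\kappa$, and there is a function $\sigma$ with $|\sigma|\le1$, $\pi\sigma=0$ and $\sigma u=|u|$.

By (2) for the target chain, there is $w$ with $w-Pw=\sigma$ and $|w|\le\kappa^*$. Thus $\Gamma(w,w)=\pi(\sigma(w+Pw))\le2\kappa^*$. By (4),
$$\pi|u|=\Gamma(u,w)-\pi\big((u-Pu)Pw\big)\le\sqrt{2\kappa^*V}+\kappa^*(1+G).$$
Using (5) and $\pi|Pu|\le\pi|u|$, we get
$$V\le2\pi|u|+2\hat\kappa G\le2\sqrt{2\kappa^*V}+2\kappa^*+4\hat\kappa G.$$
Completing the square gives $\sqrt V\le\frac72\sqrt{\kappa^*}+2\sqrt{\hat\kappa G}$. By (6),
$$G\le7\sqrt{\kappa^*\epsilon}+4\sqrt{sG}+s\le7\sqrt{\kappa^*\epsilon}+G/2+9s.$$
Hence $\|\rho-\pi\|_1\le2G\le28\sqrt{\kappa^*\epsilon}+36s$, and (3) finishes the proof. ∎

### 6.2 A perturbation lemma

The next lemma assumes nothing about the mixing of $Q$. It says that a nearly invariant distribution of $Q$ can have much excess mass only where $Q$ fails to dominate a multiple of $P$.

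**Lemma 6.1.** *Let $P,Q$ be stochastic matrices with $\pi P=\pi$, $\pi>0$ and $\tau(P)\le1-1/\kappa$. For a distribution $\rho$ and a number $M\ge1$, put*
$$\mathcal E=\|\rho Q-\rho\|_1+4\sum_x\min\{\pi(x),\rho(x)\}\Delta(P_x,Q_x),$$
$$U=\{\rho>3\pi\},\qquad S=\Big\{x:\sum_y\big(P(x,y)-MQ(x,y)\big)_+>\frac1{2\kappa}\Big\}.$$
*Then*
$$\rho(U)\le\rho(S)+64M\kappa\mathcal E,\qquad\|\rho-\pi\|_1\le2\rho(U)+12\sqrt{\kappa\mathcal E}.$$

**Proof.** Let $u=\pi/(\pi+\rho)$ and $\bar u=\pi u$. By Cauchy–Schwarz, $\bar u\ge1/2$. Put $e_P(x)=\sum_yP(x,y)(u(y)-u(x))^2$, and define $e_Q$ likewise.

Apply Lemma 4.2 with $s=\rho(x)$, $t=\pi(x)$, $q=Q_x$, $p=P_x$, $f=u$, and sum over $x$. The left sides add up to
$$(\rho Q)(u^2)+\pi((1-u)^2)\le\sum_x\omega(\rho(x),\pi(x))+\tfrac12\|\rho Q-\rho\|_1.$$
Therefore
$$\rho e_Q+\pi e_P\le\mathcal E.\tag{7}$$

For any $x,x'$, the measure $\min\{P_x,P_{x'}\}$ has mass at least $1/\kappa$. Integrate the inequality
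$$(u(x)-u(x'))^2\le2(u(y)-u(x))^2+2(u(y)-u(x'))^2$$
over $y$ against this measure. This gives $(u(x)-u(x'))^2\le2\kappa(e_P(x)+e_P(x'))$, and hence $\operatorname{Var}_\pi u\le2\kappa\mathcal E$.

If $x\notin S$, then $\min\{MQ_x,P_{x'}\}$ has mass at least $1/(2\kappa)$. Integrate against this measure instead, and average over $x'\sim\pi$, to get
$$(u(x)-\bar u)^2\le4\kappa\big(Me_Q(x)+\pi e_P\big).$$
On $U$ we have $u<1/4$, so the left side exceeds $1/16$. With (7), this gives $\rho(U\setminus S)\le64M\kappa\mathcal E$.

Outside $U$ we have $\rho(x)-\pi(x)=(\rho(x)+\pi(x))(1-2u(x))\le8\pi(x)(\bar u-u(x))_+$. Consequently
$$\|\rho-\pi\|_1=2\sum_x(\rho(x)-\pi(x))_+\le2\rho(U)+8\sqrt{\operatorname{Var}_\pi u},$$
which proves the second claim. ∎

### 6.3 From epochs to regret

Work on the event of Lemma 4.1 and write $\epsilon=\epsilon_m$. We may assume $k\epsilon\le1$, since otherwise Theorem 5.2 follows from $|\mathrm{Reg}_T|\le2R_{\max}$. Put
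$$\bar P_\theta=\frac1k\sum_{s=1}^kP_\theta^s,\qquad\bar P=\bar P_{\theta^*},\qquad Q_j=\sum_\theta w_j(\theta)\bar P_\theta.$$
Then $Q_j$ is the transition matrix of one block in epoch $j$.

Condition on the history at the start of that epoch, and let $x$ be the current state. With $\lambda=L/(L+1)$, the law of $Y_j$ is
$$\rho_j=(1-\lambda)\sum_{i\ge0}\lambda^i(Q_j^i)_x.$$
The expected number of blocks begun at a state $y$ is $L\rho_j(y)$. Moreover,
$$\|\rho_jQ_j-\rho_j\|_1\le2(1-\lambda)\le2k\epsilon.\tag{8}$$
Write $U_j=\{\rho_j>3\pi\}$.

Let $J$ be the number of epochs that begin before time $T$. Epoch lengths are i.i.d., with mean between $1/(2\epsilon)$ and $3/\epsilon$. The geometric distribution is memoryless, so epoch $J$ runs past time $T$ by at most $k+3/\epsilon\le4/\epsilon$ steps in expectation. Wald's identity gives
$$\epsilon T/3\le\mathbb EJ\le2\epsilon T+8,\qquad\text{and so}\qquad\frac{\log N}{\mathbb EJ}\le\frac mT.\tag{9}$$

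For quantities $\xi_j$ attached to epochs, define the average
$$\langle\xi\rangle=\frac1{\mathbb EJ}\,\mathbb E\sum_{j\le J}\xi_j.$$
The event $\{J\ge j\}$ is determined when epoch $j$ starts. Hence $\xi_j$ may be replaced in this average by its conditional expectation at that time.

Consider the expected sum of $R-\overline R(\mu^*)$ over one block. It is the mean of a function of the $k$-step path bounded by $2kR_{\max}$. It vanishes if the block starts from $\pi$ and follows $\mu^*$. For a block started from $\rho_j$ with $\theta\sim w_j$, Lemma 4.3 therefore bounds its magnitude by
$$2kR_{\max}\big(\|\rho_j-\pi\|_1+8\sqrt{k\epsilon}\big).$$
An epoch contributes at most $L$ times this amount, plus $4kR_{\max}$ for the random steps of Rule B. Summing over $j\le J$ and removing the overshoot yields
$$|\mathrm{Reg}_T|\le CR_{\max}\Big(\langle\|\rho-\pi\|_1\rangle+\sqrt{k\epsilon}+\frac mT\Big).\tag{10}$$

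We also need two facts about multiplicative weights [15]. Let $\xi_j:\mathcal C\to[0,1]$, start from uniform weights, and sum over any initial segment of epochs. Then
$$w_{j+1}\propto w_j(1+\xi_j)\quad\Longrightarrow\quad\sum_j\xi_j(\theta^\circ)\le2\sum_jw_j\xi_j+2\log N,\tag{11}$$
$$w_{j+1}\propto w_j(1-\xi_j/2)\quad\Longrightarrow\quad\sum_jw_j\xi_j\le2\sum_j\xi_j(\theta^\circ)+2\log N.\tag{12}$$
Both follow by comparing the unnormalized weight of $\theta^\circ$ with the total weight. For (11) use $e^{t/2}\le1+t\le e^t$ on $[0,1]$, and for (12) use $e^{-t}\le1-t/2\le e^{-t/2}$.

### 6.4 Proof of Theorem 5.2(a)

Here $Q_j=P_{\nu_j}$, and $\mathrm{err}(\nu_j)\le\epsilon$ by convexity. Apply Lemma 6.1 to $P_{\theta^*},Q_j,\rho_j$ with $M=12H$. By (8), $\mathcal E_j\le10\epsilon$.

By (1), $\mu^*\le3\mu_{\theta^\circ}$. So $b_j(\theta^\circ,x)=0$ implies
$$\sum_a\big(\mu^*(a|x)-12H\nu_j(a|x)\big)_+\le\frac1{2\kappa}.$$
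This inequality passes to the transition rows, so such a state is not in $S$. Thus
$$\rho_j(U_j)\le\rho_jb_j(\theta^\circ,\cdot)+CH\kappa\epsilon.\tag{13}$$

Let $\bar b_j(x)=\sum_\theta w_j(\theta)b_j(\theta,x)$. We bound it in two ways. First, Markov's inequality shows that for each action the candidates with $\mu_\theta(a|x)>4H\nu_j(a|x)$ have weight at most $1/(4H)$. Hence $\bar b_j\le1/4$ at every state.

Second, we have
$$\sum_a\big(\mu_\theta(a|x)-4H\nu_j(a|x)\big)_+\le4h^2\big(\mu_\theta(\cdot|x),\nu_j(\cdot|x)\big).$$
For $\theta\in\mathcal C$, the right side has $\pi$-mean at most $16\epsilon$. Hence $\pi\bar b_j\le96\kappa\epsilon$.

Use the first bound on $U_j$ and the second outside it, where $\rho_j\le3\pi$. This gives
$$\rho_j\bar b_j\le\tfrac14\rho_j(U_j)+288\kappa\epsilon.$$
Now apply (11) with $\xi_j=b_j(\cdot,Y_j)$. Together with (9) and (13), it yields
$$\langle\rho(U)\rangle\le\tfrac12\langle\rho(U)\rangle+CH\kappa\epsilon+2m/T.$$
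So $\langle\rho(U)\rangle\le C(H\kappa\epsilon+m/T)$. The second inequality of Lemma 6.1 and (10) complete the proof. ∎

### 6.5 Proof of Theorem 5.2(b)

Put $C_1=2336$ and $c_0=64C_1$. By (2), with $P=P_{\theta^*}$ and $u=Z_{\mu^*}f$, we have $\bar Pf-\pi f=(Pu-P^{k+1}u)/k$. Therefore
$$\tau_0:=\tau(\bar P)\le\frac{2\kappa}k\le\frac1{32C_1}.$$
Since $k\epsilon\le1$, we have $k/m\le1/2$. Applying (1) along paths gives
$$\bar P_{\theta^\circ}\le2\bar P\ \text{ entrywise},\qquad D(\theta^\circ,\theta^*,x)\le k/m\le k\epsilon\ \text{ for all }x.\tag{14}$$
Define
$$g_j(\vartheta,x)=\sum_\theta w_j(\theta)D(\theta,\vartheta,x),\qquad F_j=\sum_\vartheta\tilde w_j(\vartheta)g_j(\vartheta,\cdot),\qquad W_j=\rho_jg_j(\theta^\circ,\cdot).$$

*Disagreement controls the excess mass.* Convexity, data processing and (14) give
$$\Delta(\bar P_x,(Q_j)_x)\le4g_j(\theta^\circ,x)+4k\epsilon.$$
Apply Lemma 6.1 to $\bar P,Q_j,\rho_j$, with $M=1$ and with $2$ in place of $\kappa$. By (8), $\mathcal E_j\le18(W_j+k\epsilon)$. On $S$ we have $\Delta(\bar P_x,(Q_j)_x)>1/8$, so $\rho_j(S)\le32(W_j+k\epsilon)$. Hence
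$$\rho_j(U_j)\le C_1(W_j+k\epsilon).\tag{15}$$

*The excess mass controls disagreement.* The product $\Lambda_\theta$ is the density of a path under $\mu_\theta$ relative to uniform actions. Given the random path up to $x_s$, the mean of $\hat g_{j,s}(\vartheta)$ is therefore $g_j(\vartheta,x_s)$. Given the start of the epoch, the means of $\hat g_{j,0}(\vartheta)$ and $\hat c_j(\theta)$ are then $\rho_jg_j(\vartheta,\cdot)$ and $\rho_j\bar P_\theta F_j$.

Put $\zeta=H^{2k}m/T$. From (9), (11), (12) and (14),
$$\langle W\rangle\le2\langle\rho F\rangle+2\zeta,\qquad\langle\rho QF\rangle\le4\langle\rho\bar PF\rangle+2\zeta.$$
Since $0\le F_j\le2$, (8) gives $\rho_jF_j\le\rho_jQ_jF_j+2k\epsilon$. Lemma 4.3 and the triangle inequality give $\pi F_j\le64k\epsilon$. Also $\bar PF_j\le\pi F_j+2\tau_0$ at every state. Splitting $\rho_j$ along $U_j$, we get
$$\rho_j\bar PF_j\le4\pi F_j+2\tau_0\rho_j(U_j).$$
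Combining these inequalities with (15),
$$\langle W\rangle\le16\tau_0\langle\rho(U)\rangle+C(k\epsilon+\zeta)\le\tfrac12\langle W\rangle+C(k\epsilon+\zeta).$$

Thus $\langle W\rangle$, $\langle\rho(U)\rangle$ and $\langle\mathcal E\rangle$ are all at most $C(k\epsilon+\zeta)$. We may assume $k\epsilon+\zeta\le1$, as the claim is otherwise trivial. Lemma 6.1 and Jensen's inequality give $\langle\|\rho-\pi\|_1\rangle\le C\sqrt{k\epsilon+\zeta}$, and (10) finishes the proof. ∎

## 7 Three examples

This section proves Theorem 5.3. In each example the hidden parameters are drawn uniformly, and it suffices to bound the regret averaged over them. Unused features are zero. In the first two examples, $q=2^\beta$ is the largest power of two with $rq\le n$. For small $c_1$ we have $q\ge16$ and $\log q\ge c\log(n/r)$.

### 7.1 A hidden counter: proof of part (a)

We may assume $\kappa\le m$, since decreasing $\kappa$ to $m$ does not change the claimed bound. Put
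$$\gamma^2=\min\Big\{\frac{r\log q}{4m},\frac1{4\kappa}\Big\}\ge\frac1{4m},\qquad\ell=\lceil\sqrt{6\kappa}\rceil.$$
For small $c_1$ we have $q^{3/4}\ge256m$, so $q^{-3/8}\le\gamma/8$.

*The instance.* A state is a triple $(y,i,s)$, with a label $y\in\{1,\dots,M\}$, an index $i\in\{1,\dots,r\}$, and $s\in\{0,1\}^\beta$. Here $M$ is a large multiple of $2\ell+1$. The actions are $\pm1$. Write $\chi_u(s)=(-1)^{u\cdot s}$.

The hidden parameters are $v_1,\dots,v_r\in\{0,1\}^\beta$ and a map $\psi$ from labels onto $\{-\ell,\dots,\ell\}$ with fibers of equal size. Hiding a state behind random labels is a standard device; see, for example, [18]. Call $z=\psi(y)$ the counter. The reward is $R_{\max}z/\ell$.

With probability $1/\kappa$ the counter is reset to $0$. Otherwise it moves to $z+a\chi_{v_i}(s)$ if $|z|<\ell$, and stays put if $|z|=\ell$. The new label is uniform in the corresponding fiber, and $(i,s)$ is redrawn uniformly. The reset gives $\kappa_{\rm erg}\le\kappa$ for every RSP. The initial state is drawn as after a reset.

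The feature indexed by $(i',u)$ is $\mathbf 1\{i=i',\,a=\chi_u(s)\}$. The target puts weight $\log\frac{1+\gamma}{1-\gamma}\le K$ on each feature $(i,v_i)$. Its increments $a\chi_{v_i}(s)$ then have mean $\gamma$.

*The target's reward.* Stationarity gives
$$\mathbb Ez=(\kappa-1)\gamma\,\mathbb P(|z|<\ell),\qquad\mathbb Ez^2\le\kappa\big(2\gamma\sqrt{\mathbb Ez^2}+1\big).$$
As $\kappa\gamma^2\le1/4$, the second relation gives $\mathbb Ez^2\le3\kappa$, and so $\mathbb P(|z|<\ell)\ge1/2$. Hence
$$\overline R(\mu^*)\ge R_{\max}(\kappa-1)\gamma/(2\ell).$$

*The controller's reward.* Average over $\psi$. Given the past and the new counter value, a new label repeats an earlier one with probability at most $(m+T)(2\ell+1)/M$. Otherwise it is uniform among the unseen labels. As $M\to\infty$, the experiment is therefore within vanishing total variation of one in which all labels are independent and uniform. This holds uniformly over controllers, and we analyze the latter experiment.

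In it, the states seen during the run are independent of $v$ and of the demonstrations. At time $t$, fix the past, the current label and the controller's random choices. Let $f_i(s)$ be the action it would take at $(i,s)$, and put $\hat f_i(u)=q^{-1}\sum_sf_i(s)\chi_u(s)$. Parseval's identity gives $\sum_u\hat f_i(u)^2=1$.

Fix all of $v$ except $v_i$. Let $\mathbb P_0$ be the law under which demonstrations with index $i$ have uniform actions. Let $\Lambda_u$ be the density, relative to $\mathbb P_0$, of the law with $v_i=u$. Then $\mathbb E_0\Lambda_u^2=(1+\gamma^2/r)^m\le q^{1/4}$. By Cauchy–Schwarz,
$$\mathbb E|\hat f_i(v_i)|=\frac1q\sum_u\mathbb E_0\big[\Lambda_u|\hat f_i(u)|\big]\le q^{1/8}q^{-1/2}\le\gamma/8.$$
The conditional mean of the increment is $\frac1r\sum_i\hat f_i(v_i)$. It follows that $\mathbb Ez_{t+1}\le(1-1/\kappa)(\mathbb Ez_t+\gamma/8)$, and so $\mathbb Ez_t\le(\kappa-1)\gamma/8$ for all $t$. For large $M$ we conclude that
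$$\mathbb E\,\mathrm{Reg}_T\ge R_{\max}\frac{(\kappa-1)\gamma}{4\ell}\ge cR_{\max}\sqrt{\kappa\gamma^2},$$
which is the claimed bound. For an RSP, (2) gives $|\mathrm{Reg}_T-\mathrm{Reg}(\nu)|\le2R_{\max}\kappa/T$, and we take $T$ large. ∎

### 7.2 A hidden trap: proof of part (b)

As in [7], rare states force occasional errors. Here each error leads to a trap that looks like any other state.

*The instance.* Put $d=(r-1)\beta$ and $p=\frac14\min\{1,d/m\}$. There are ordinary states $0,1,\dots,q$ and $d$ rare states $(l,b)$, with $1\le l<r$ and $1\le b\le\beta$. Let $\lambda$ give mass $1/2$ to state $0$, mass $p/d$ to each rare state, and mass $(1/2-p)/q\ge1/(4q)$ to each of $1,\dots,q$. The reward is $R_{\max}$ at state $0$ and zero elsewhere.

The hidden parameters are $v_1,\dots,v_{r-1}\in\{0,1\}^\beta$ and a trap $i^*\in\{1,\dots,q\}$. The actions are $0$ and $1$. The correct action is the bit $v_{l,b}$ at $(l,b)$, and $\mathbf 1\{i=i^*\}$ at an ordinary state $i$. After a correct action the next state has law $\lambda$. After a wrong one, it is $i^*$ with probability $1-1/\kappa$ and is otherwise drawn from $\lambda$. Every RSP thus has $\kappa_{\rm erg}\le\kappa$.

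For each $l$ and $u\in\{0,1\}^\beta$, one feature indicates that the state is some $(l,b)$ and $a=u_b$. For each $i\in\{1,\dots,q\}$, one feature indicates that the state $x$ is ordinary and $a=\mathbf 1\{x=i\}$. The target puts weight $K$ on the features indexed by $(l,v_l)$ and $i^*$. It errs with probability $\zeta=1/(1+e^K)\le c_1/m$ at every state. Its transition rows are all equal, so $\kappa_{\rm erg}(\mu^*)=1$.

*The regret of an RSP.* Let $\eta$ be the error probability of $\nu$ at a state drawn from $\lambda$, and let $\alpha=\nu(1|i^*)$. The stationary distribution of $\nu$ is $(1-z)\lambda$ plus mass $z$ at $i^*$, where
$$z=(1-1/\kappa)\big((1-z)\eta+z(1-\alpha)\big).$$
For the target, $z\le\zeta$. Therefore
$$\frac z{1-z}\ge\frac\eta{2(\alpha+1/\kappa)},\qquad\mathrm{Reg}(\nu)\ge\frac{R_{\max}}2(z-\zeta).\tag{16}$$

*The learner's errors.* Consider an ideal sample with states drawn from $\lambda$, correct actions at rare states, and action $0$ elsewhere. For small $c_1$, it is within total variation $m(2\zeta+1/q)\le1/30$ of the true sample.

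Under the ideal sample, $\nu$ is independent of $i^*$. Put $\bar\alpha=q^{-1}\sum_{i=1}^q\nu(1|i)$. With probability at least $7/8$ we have $\alpha\le8\bar\alpha$. On that event, the ordinary states contribute at least $(q\bar\alpha-\alpha)/(4q)\ge\alpha/64$ to $\eta$.

Each rare state is unseen with probability at least $3/4$, and its correct action is then uniform. So the average error of $\nu$ over rare states has mean at least $3/8$. It is therefore at least $1/8$ with probability at least $2/7$.

Under the true sample, both events hold with probability at least $\frac27-\frac18-\frac1{30}>\frac18$. When they do,
$$\eta\ge\frac{p+\alpha}{64}\ge\frac{\min\{1,p\kappa\}}{64}\Big(\alpha+\frac1\kappa\Big),$$
and (16) gives $z\ge\min\{1,p\kappa\}/129$. Thus $\mathbb Ez\ge\min\{1,p\kappa\}/1032$. Since $p\kappa\ge1/(2m)$, we have $\zeta\le\frac12\mathbb Ez$ for small $c_1$. The claim follows from (16) and $\min\{1,p\kappa\}\ge\frac14\min\{1,\kappa d/m\}$. ∎

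### 7.3 A combination lock: proof of part (c)

This is the familiar lock construction. The states are a home state and the binary strings of length less than $d$. An action appends a bit. A completed string of length $d$ leads home if it equals a hidden $v\in\{0,1\}^d$, and to the empty string otherwise. From home, the chain moves to the empty string with probability $\zeta=1/(16dm)$ and otherwise stays. The reward is $R_{\max}$ at home and zero elsewhere.

The feature $(i,b)$ indicates that the state is a string of length $i-1$ and $a=b$. The target puts weight $\log(2d)$ on each $(i,v_i)$, so each of its attempts succeeds with probability at least $1/2$. Its expected time to reach home is at most $2d$ from the empty string, and at most $3d$ from any state.

In (2), $u(x)-u(\text{home})$ is the expected sum of $f-\pi f$ until home is reached. Hence $\kappa^*\le6d$. Also $\pi(\text{home})\ge1-2d\zeta=1-1/(8m)$.

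The demonstrations are thus within total variation $1/8$ of a sample consisting of the home state with uniform actions, which is independent of $v$. Given such a sample, a controller started at the empty string learns only that its earlier attempts failed. It reaches home within $T$ steps with probability at most $T2^{-d}\le1/4$. Its expected regret is therefore at least $R_{\max}(\frac78-\frac18-\frac14)=R_{\max}/2$. ∎

## 8 Conclusion

For stationary imitation, the leading term of the regret involves only the square root of the expert's condition number. The learned policy's condition number enters at second order, and there it is unavoidable. A controller that reweights plausible experts along its own trajectory removes it, while keeping the sample size logarithmic in the number of features.

The matching lower bounds concern the high-dimensional range of Corollary 5.4. We do not know whether the controllers can be implemented in time polynomial in $n$ and $r$, or whether the term $H\kappa\epsilon_m$ in Theorem 5.2(a) is necessary at short horizons.
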